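# A Short Proof of the Error Bound for Parallelized Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich, Weimer, Smola and Li bounded the expected error of the average of $k$ runs of stochastic gradient descent. Their setting is $\ell_2$-regularized linear prediction with a smooth convex loss and bounded loss gradients. Each run starts at the origin, samples with replacement, and uses a sufficiently small fixed learning rate. We prove a stronger bound under the same assumptions, in about a page and from first principles. The proof compares one run with a copy that skips its first example. It needs no stationary distribution, Wasserstein metric, regret bound or variance estimate.

## 1 Introduction

An inexpensive way to train on $k$ machines is to run stochastic gradient descent (SGD) on each and average the results once, at the end. The main theorem of Zinkevich, Weimer, Smola and Li [10] (Theorem 72 of their appendix) is a guarantee for this method. Let $c$ be the risk of a linear predictor under a smooth convex loss, with regularization $\lambda$ and loss gradients bounded by $G$. Suppose that each machine starts at the origin and takes $T=\frac{\ln k-(\ln\eta+\ln\lambda)}{2\eta\lambda}$ steps, with a learning rate $\eta$ no larger than the threshold $\eta^*$ of Section 2. The theorem says that the average $\bar w_T$ satisfies

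$$\mathbf E[c(\bar w_T)]-\min_w c(w)\le \frac{8\eta G^2}{\sqrt{k\lambda}}\sqrt{\|\nabla c\|_{\rm Lip}}+\frac{8\eta G^2\|\nabla c\|_{\rm Lip}}{k\lambda}+2\eta G^2. \tag{1}$$

The original proof constructs the stationary distribution of SGD as a fixed point in Wasserstein space. It bounds the cost of the stationary mean by a regret bound and a Cesàro limit, and the stationary variance by solving a Bellman equation. It then transfers both estimates to the average of $k$ finite runs.

The delicate feature of (1) is its last term, the only one that survives as $k\to\infty$. It contains neither a logarithm nor the condition number $\|\nabla c\|_{\rm Lip}/\lambda$. The other analyses we know fall into three groups, and none of them gives (1) directly.

- **Distance to the optimum.** One can iterate the usual recursion for the squared distance and then apply smoothness, as in [5]. This is short, but it multiplies $\eta G^2$ by the condition number.
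- **Bias and averaging.** Zhang, Duchi and Wainwright [9] quantify the gain from averaging under assumptions on higher derivatives. Dieuleveut, Durmus and Bach [2] expand the stationary bias under such assumptions, and give a short coupling proof of Wasserstein convergence. Woodworth et al. [8] show that local SGD retains the guarantee of a single machine, for an output that is also averaged over time.
- **The last iterate.** General last-iterate bounds such as [6, 7] carry logarithmic factors. For smooth convex objectives with a fixed learning rate and only a variance bound on the noise, a logarithm is unavoidable [3].

We show that, in the setting of [10], a single run satisfies

$$\mathbf E[c(w_T)]-\min_w c(w)\le 2\eta G^2+\frac{G^2}{2\lambda}(1-\eta\lambda)^{2T}\qquad\text{for every }T\ge0.$$

Convexity of $c$ then gives (1). The proof estimates the mean squared distance to the optimum at time $T+1$ in two ways. Removing the *last* update gives an upper bound, and removing the *first* gives a lower bound. The distance at time $T$ enters both with the same coefficient and cancels, so we never have to estimate it.

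The ingredients are known. The facts in Section 3 are from [10], and we reprove them. The upper bound is the standard one-step inequality for SGD (see, e.g., [5]). The closest work in technique is that of Schliserman and Koren [6, Section 3.2], who delete updates to obtain a nearby copy of an earlier iterate. They use this to compare gradient moments at many time scales, without strong convexity. The same device underlies backward iteration of random functions [1] and is related to stability arguments for SGD [4]. Our contribution is the cancellation, together with the observation that it suffices for (1).

## 2 Formalism

We are given examples $(x^1,y^1),\dots,(x^m,y^m)$ with $x^i\in\mathbb R^n$, a loss $L$, and $\lambda>0$. Define

$$f^i(w)=L(y^i,w\cdot x^i),\qquad c^i(w)=\frac\lambda2\|w\|^2+f^i(w),\qquad c(w)=\frac1m\sum_{i=1}^m c^i(w). \tag{2}$$

The following assumptions, which are those of [10], hold throughout.

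1. $L(y,\hat y)$ is convex and differentiable in $\hat y$, and $\partial L/\partial\hat y$ is Lipschitz in $\hat y$ with constant $c^*$.
2. $\|\nabla f^i(w)\|\le G$ for all $i$ and $w$.
3. $0<\eta\le\eta^*:=(\lambda+c^*\max_i\|x^i\|^2)^{-1}$. In particular, $\eta\lambda\le1$.

The update for example $i$ is

$$\phi^i(w)=w-\eta\nabla c^i(w)=(1-\eta\lambda)w-\eta\nabla f^i(w). \tag{3}$$

A *run* is the sequence $w_0=0$, $w_t=\phi^{i_t}(w_{t-1})$, where $i_1,i_2,\dots$ are independent and uniform on $\{1,\dots,m\}$. The parallel algorithm performs $k$ independent runs and returns the average $\bar w_T$ of their $T$-th iterates. Each iterate takes finitely many values, so all expectations below are finite sums.

Since each $f^i$ is convex, $c$ is $\lambda$-strongly convex. Hence $\|\nabla c\|_{\rm Lip}\ge\lambda$, there is a unique minimizer $w^*$, and for all $w$:

$$\nabla c(w)\cdot(w-w^*)\ge c(w)-c(w^*)+\frac\lambda2\|w-w^*\|^2. \tag{4}$$

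## 3 Basic Properties of the Update

**Lemma 1** *For all $i$ and all $w,v\in\mathbb R^n$, $\ \|\phi^i(w)-\phi^i(v)\|\le(1-\eta\lambda)\|w-v\|$.*

**Proof** Write $x=x^i$ and $u(z)=\frac{\partial}{\partial z}L(y^i,z)$, so that $\nabla f^i(w)=u(w\cdot x)\,x$. As $u$ is nondecreasing and $c^*$-Lipschitz, $u(w\cdot x)-u(v\cdot x)=a\,x\cdot(w-v)$ for some $a\in[0,c^*]$. Therefore:

$$\phi^i(w)-\phi^i(v)=\big((1-\eta\lambda)I-\eta a\,xx^\top\big)(w-v). \tag{5}$$

The matrix is symmetric, and its eigenvalues lie between $1-\eta\lambda-\eta a\|x\|^2$ and $1-\eta\lambda$. The first of these numbers is nonnegative because $\eta\le\eta^*$. ∎

**Lemma 2** *For all $t$ and $i$, $\ \|\nabla c^i(w_t)\|\le2G$.*

**Proof** If $\|w\|\le G/\lambda$, then $\|\phi^i(w)\|\le(1-\eta\lambda)G/\lambda+\eta G=G/\lambda$. Since $w_0=0$, every $w_t$ has norm at most $G/\lambda$. Thus $\|\lambda w_t+\nabla f^i(w_t)\|\le2G$. ∎

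## 4 Bounding the Error of a Single Run

**Theorem 3** *Under Assumptions 1–3, for every integer $T\ge0$:*

$$\mathbf E[c(w_T)]-c(w^*)\le2\eta G^2+\frac{G^2}{2\lambda}(1-\eta\lambda)^{2T}. \tag{6}$$

**Proof** We bound $\mathbf E\|w_{T+1}-w^*\|^2$ from both sides.

*Removing the last update.* Expanding the square and applying Lemma 2:

$$\|w_{T+1}-w^*\|^2\le\|w_T-w^*\|^2-2\eta\,\nabla c^{i_{T+1}}(w_T)\cdot(w_T-w^*)+4\eta^2G^2. \tag{7}$$

The index $i_{T+1}$ is independent of $w_T$, so in expectation we may replace $\nabla c^{i_{T+1}}$ by $\nabla c$. By (4):

$$\mathbf E\|w_{T+1}-w^*\|^2\le(1-\eta\lambda)\,\mathbf E\|w_T-w^*\|^2-2\eta\big(\mathbf E[c(w_T)]-c(w^*)\big)+4\eta^2G^2. \tag{8}$$

*Removing the first update.* Define $\Phi=\phi^{i_{T+1}}\circ\dots\circ\phi^{i_2}$ (the identity if $T=0$) and $v=\Phi(0)$. The point $v$ results from $T$ independent updates applied to the origin, so it has the same distribution as $w_T$. On the other hand, $w_{T+1}=\Phi(w_1)$ and $\|w_1\|=\eta\|\nabla f^{i_1}(0)\|\le\eta G$. By Lemma 1:

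$$\|w_{T+1}-v\|\le\delta:=\eta G(1-\eta\lambda)^T. \tag{9}$$

Expand the square around $v$, and apply the Cauchy–Schwarz inequality followed by $2\delta r\le\eta\lambda r^2+\delta^2/(\eta\lambda)$:

$$\|w_{T+1}-w^*\|^2\ge\|v-w^*\|^2-2\delta\|v-w^*\|\ge(1-\eta\lambda)\|v-w^*\|^2-\frac{\delta^2}{\eta\lambda}. \tag{10}$$

Since $v$ is distributed as $w_T$:

$$\mathbf E\|w_{T+1}-w^*\|^2\ge(1-\eta\lambda)\,\mathbf E\|w_T-w^*\|^2-\frac{\delta^2}{\eta\lambda}. \tag{11}$$

When we compare (8) with (11), the distances cancel and leave

$$2\eta\big(\mathbf E[c(w_T)]-c(w^*)\big)\le4\eta^2G^2+\frac{\delta^2}{\eta\lambda}. \tag{12}$$

Dividing by $2\eta$ and substituting for $\delta$ gives (6). ∎

## 5 Putting the Runs Together

Define $\tau=\frac{\ln k-(\ln\eta+\ln\lambda)}{2\eta\lambda}\ge0$, the number of steps prescribed in [10]. As $\tau$ need not be an integer, we allow it to be rounded in either direction.

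**Theorem 4** *Under Assumptions 1–3, for every $k\ge1$ and every integer $T\ge\tau$:*

$$\mathbf E[c(\bar w_T)]-\min_w c(w)\le2\eta G^2+\frac{\eta G^2}{2k}. \tag{13}$$

*For $T=\lfloor\tau\rfloor$, the same holds with $4\eta G^2/k$ as the last term.*

**Corollary 5 (Main theorem of [10])** *Under Assumptions 1–3, the bound (1) holds for every $k\ge 1$ and every integer $T\ge\lfloor\tau\rfloor$.*

**Proof** The function $c$ is convex and the $k$ runs have the same distribution, so $\mathbf E[c(\bar w_T)]\le\mathbf E[c(w_T)]$. If $T\ge\tau$, then:

$$(1-\eta\lambda)^{2T}\le e^{-2\eta\lambda T}\le e^{-2\eta\lambda\tau}=\frac{\eta\lambda}{k}, \tag{14}$$

and Theorem 3 gives (13). Rounding $\tau$ down costs a factor of at most $e^{2\eta\lambda}\le e^2<8$ in (14), which gives the second claim. Finally, $\|\nabla c\|_{\rm Lip}\ge\lambda$, so the middle term of (1) alone is at least $8\eta G^2/k$. This proves the corollary. ∎

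## 6 Discussion of the Bound

Theorem 4 shows that the first term of (1) can be dropped and that the condition number can be removed from the second. The proof never uses independence between machines. It uses Assumption 2 only on the ball $\|w\|\le G/\lambda$, and the linear form of the predictor only in Lemma 1.

It also follows that the decay of (1) with $k$ does not by itself show a benefit from averaging. The prescribed $T$ grows with $k$, and one machine running for that long already meets the bound. Averaging does reduce variance, which can help on particular problems. That fact and the results of [10] on the stationary distribution are of independent interest, but (1) does not need them.

There is little room to improve (6) in the worst case. For $m=n=1$ and $f^1(w)=Gw$, we have $|w_T-w^*|=(1-\eta\lambda)^TG/\lambda$, so the error equals the second term of (6) exactly. The first term has the right order at the largest permitted learning rate, however many runs are averaged. Piecewise quadratic losses are known to create a bias that averaging cannot remove [8, 9], and the following is a version of that observation for the present setting.

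**Theorem 6** *Let $G,\lambda,\eta>0$ with $\eta\lambda\le\frac12$. There is a problem with $n=1$, $m=3$ and $\eta^*=\eta$ that satisfies Assumptions 1–3, such that for all $k\ge1$ and $T\ge2$:*

$$\mathbf E[c(\bar w_T)]-\min_w c(w)\ge\frac{\eta G^2}{1750}. \tag{15}$$

The example is given in Appendix A. It plays no part in the proof of (1).

## A Proof of Theorem 6: A Bias that Survives Averaging

Let $b=\eta G$, and define three maps from $[0,b]$ to itself:

$$\psi^1(w)=0,\qquad\psi^2(w)=b,\qquad\psi^3(w)=\tfrac12\max(w-b/3,\,0). \tag{16}$$

Take $x^i=1$ and $y^i=i$. Let $L(i,\cdot)$ have derivative $\big((1-\eta\lambda)w-\psi^i(w)\big)/\eta$ on $[0,b]$, extended continuously by a constant on each side.

The slopes of $\psi^i$ lie in $[0,\frac12]$ and $1-\eta\lambda\ge\frac12$. Hence this derivative is nondecreasing and Lipschitz with constant $c^*=(1-\eta\lambda)/\eta$, which gives $\eta^*=\eta$. Its absolute value is at most $b/\eta=G$. Thus Assumptions 1–3 hold, and $\phi^i=\psi^i$ on $[0,b]$.

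For $T\ge2$, the iterate $w_T$ equals $b$ if $i_T=2$, equals $b/3$ if $(i_{T-1},i_T)=(2,3)$, and equals $0$ otherwise. Therefore $\mathbf E[\bar w_T]=b/3+b/27$. On $[b/3,b]$ we have $c'(w)=\frac{5}{6\eta}(w-b/3)$, so $w^*=b/3$. By Jensen's inequality:

$$\mathbf E[c(\bar w_T)]-c(w^*)\ge c(\mathbf E[\bar w_T])-c(w^*)=\frac5{12\eta}\Big(\frac b{27}\Big)^2=\frac{5\eta G^2}{8748}\ge\frac{\eta G^2}{1750}. \tag{17}$$

∎
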